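# The exact trade-off between membership privacy & adversarially robust learning on Gaussian data

Claude

*Autonomous unpublished manuscript*

## Abstract

Models trained to resist adversarial examples often reveal more about their training data than standard models (Song et al., 2019). Hayes (2020) studied this on Gaussian data and found conditions under which adversarial training widens the gap between training and test loss, and others under which it narrows the gap. That result compares two algorithms through a proxy for privacy. It does not determine what the best attack achieves, or whether another robust learner could avoid the leak.

In this work, we answer both questions. In Hayes's model, we find the exact threshold at which adversarial training becomes more private than standard training, both for the loss gap and, in high dimension, for the optimal attack. The two thresholds differ. Our main result concerns all learning algorithms and all classifiers, with the class mean drawn from a prior. With $n$ training examples, the least membership advantage compatible with $\ell_\infty$-robust error $\alpha$ is $(1-2\alpha+o(1))\,k^*/n$, for an explicit $k^*$. Adversarial training on a subsample attains this value. Without the robustness requirement, the advantage can be smaller by a power of the dimension.

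## 1 Introduction

A membership attack tries to decide whether a given example was used to train a model. If robust models are easier to attack, the cause may lie in how they are trained, or in robustness itself. Only in the first case can a better algorithm remove the problem.

Hayes (2020) gave an early formal analysis. For Gaussian data with per-coordinate mean $\pm\mu$ and variance $\sigma^2$, he compared the *loss gaps* $r^{\rm std}$ and $r^{\rm rob}$ of standard training and of adversarial training with radius $\epsilon$. His main result (Proposition 6 there) states that

$$r^{\rm rob}>r^{\rm std}\ \text{ if }\ 0<\epsilon<\mu\ \text{ and }\ n>\frac{\sigma^2}{2\mu\epsilon}\log\frac{\mu+\epsilon}{\mu-\epsilon},\qquad r^{\rm rob}<r^{\rm std}\ \text{ if }\ \epsilon=2\mu. \tag{1}$$

We strengthen this in three steps:

1. We replace (1) by a necessary and sufficient condition, valid for every $n$ and $\epsilon$ (Proposition 1).
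2. We replace the loss gap by the optimal attack and again find a unique threshold (Proposition 2). At $\epsilon=2\mu$, the robust model is never more private than the standard one, despite its smaller loss gap.
3. We replace the two algorithms by all algorithms, and determine the trade-off between robust error and membership advantage with its leading constant (Theorem 1). Robustness can multiply the unavoidable advantage by a factor of order $\sqrt d/\log d$ or more in dimension $d$.

## 2 Background

The closest works are Hayes (2020), whose model comes from Chen et al. (2020), and Ghazi et al. (2021). The latter show that learning halfspaces with both differential privacy and $\ell_2$ robustness takes more samples than learning with either alone. Their bounds hold up to constant or logarithmic factors, and their separation for approximate differential privacy requires the output to be a halfspace. Differential privacy is also much more demanding than a small membership advantage. A learner that publishes a small random fraction of its data has small advantage. Song et al. (2019) and Strobel and Shokri (2022) ask whether the observed conflict between robustness and membership privacy is fundamental.

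Our lower bound builds on fingerprinting, which shows that accurate estimates correlate with their inputs (Bun et al., 2014; Dwork et al., 2015; Steinke and Ullman, 2017). Attias et al. (2024) and Voitovych et al. (2025) use it to trace, in stochastic convex optimization, a number of examples within a constant factor of the sample complexity. Feldman et al. (2026) bound memorization, measured by mutual information, up to constants. We take from the tracing literature the plan of turning a correlation into a count of identified examples. What is new here is that the count has the exact constant, and that it follows from the robust error of an arbitrary classifier.

Without privacy, Schmidt et al. (2018) showed that robustness can raise the sample complexity of Gaussian classification from $O(1)$ to $\Omega(\sqrt d/\log d)$. Bhagoji et al. (2019) found the optimal robust error under a Gaussian prior by coupling the two classes. Both arguments use an explicit Gaussian posterior. The posterior given a privacy-preserving model has no such form, so we build the coupling from a drift representation, in the spirit of Föllmer (1985) and Lehec (2013).

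Finally, Yeom et al. (2018) observed that a model can leak membership without overfitting, and Gaussian limits for likelihood-ratio attacks go back to Sankararaman et al. (2009).

## 3 Membership inference and robust error

For $a\in[-1,1]^d$, let $P_a$ be the law of $(x,y)$, where $y$ is uniform on $\{\pm1\}$ and $x\sim\mathcal N(y\mu a,\sigma^2I)$. We write $z=yx=\mu a+\sigma\xi$, so $\xi$ is standard Gaussian and independent of $y$. The coordinates of $a$ are drawn independently from a prior $\nu$. Hayes's model is the case $a=(1,\dots,1)$.

A *learner* $A$ is any randomized algorithm that receives $n$ independent examples from $P_a$ and releases a description of a classifier $f:\mathbb R^d\to\{\pm1\}$. It may know every parameter, and the prior, but it is not given $a$. Descriptions lie in a standard Borel space, and $f(x)$ is jointly measurable in the description and $x$. Let $(x_0,y_0)\sim P_a$ be a fresh example.

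**Definition 3.1.** The robust error of $A$ is
$$\operatorname{err}_\epsilon(A)=P\big(f(x_0+\Delta)\ne y_0\text{ for some }\|\Delta\|_\infty\le\epsilon\big).$$

As in Yeom et al. (2018), the attacker knows the data distribution and the learning algorithm.

**Definition 3.2.** An *attack* is a randomized test that sees $a$, $f$ and one example. Its true positive rate, TPR, is the probability that it flags a uniformly chosen training example. Its false positive rate, FPR, is the probability that it flags $(x_0,y_0)$. Taking suprema over attacks, set
$$\operatorname{Adv}(A)=\sup\,(\mathrm{TPR}-\mathrm{FPR}),\qquad \operatorname{TPR}_\beta(A)=\sup\{\mathrm{TPR}:\mathrm{FPR}\le\beta\}.$$

All probabilities include the draw of $a$. The advantage is the total variation distance between the attacker's two views, and the best membership accuracy is $(1+\operatorname{Adv})/2$.

We will use one folklore bound. If $A$ reads only a subset of the examples, chosen independently of the data, then
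$$\operatorname{Adv}(A)\le \mathbb E[\text{size of the subset}]/n. \tag{2}$$
Indeed, the two views have the same law conditionally on the chosen example being unread.

Throughout, $\phi$ and $\Phi$ are the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

## 4 Adversarial training increases leakage up to a sharp threshold

In this section $a=(1,\dots,1)$. Following Hayes, we train a linear classifier with the loss $-y\langle\theta,x\rangle$ over $\|\theta\|_\infty\le\gamma$ and release $\theta$. The loss gap is the expected test loss minus the expected training loss, both on unperturbed inputs. Proofs are in Appendix A.

With $\bar z=\frac1n\sum_i z_i$, the adversarial training objective is $-\langle\theta,\bar z\rangle+\epsilon\|\theta\|_1$. Almost surely, the minimizers are therefore
$$\theta^{\rm std}_j=\gamma\operatorname{sign}(\bar z_j),\qquad \theta^{\rm rob}_j=\gamma\operatorname{sign}(\bar z_j)\,\mathbf 1\{|\bar z_j|>\epsilon\}. \tag{3}$$
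Hayes works instead with $\gamma\operatorname{sign}(\bar z-\epsilon\operatorname{sign}\bar z)$, which does not minimize the objective on coordinates with $|\bar z_j|<\epsilon$. That vector equals $2\theta^{\rm rob}-\theta^{\rm std}$. Since the loss gap is linear in $\theta$, the sign of $r^{\rm rob}-r^{\rm std}$ is the same for both formulas. We use (3) throughout.

Set $s=\sqrt n\,\mu/\sigma$ and $b=\sqrt n\,\epsilon/\sigma$.

**Proposition 1.** *We have $r^{\rm rob}=r^{\rm std}\,e^{-b^2/2}\cosh(sb)$. For $\epsilon>0$:*

1. *If $s\le1$, then $r^{\rm rob}<r^{\rm std}$.*
2. *If $s>1$, there is $b_{\rm gap}\in(0,2s)$ such that $r^{\rm rob}-r^{\rm std}$ has the sign of $b_{\rm gap}-b$.*

This contains both statements in (1). We next turn to the optimal attack. Define
$$J(s,b)=\frac{\phi(b-s)^2}{\bar\Phi(b-s)}+\frac{\phi(b+s)^2}{\bar\Phi(b+s)}+\frac{(\phi(b-s)-\phi(b+s))^2}{\Phi(b-s)-\Phi(-b-s)},$$
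where the last term is $0$ when $b=0$.

**Proposition 2.**

1. *Let $\epsilon=2\mu$. For all $n,d,\mu,\sigma$, every attack on $\theta^{\rm std}$ is matched by an attack on $\theta^{\rm rob}$ with the same TPR and FPR.*
2. *If $n,d\to\infty$ with $d/n\to\zeta\in(0,\infty)$ and $s>0$, $b\ge0$ fixed, then $\operatorname{Adv}(\theta^{\rm rob})\to2\Phi\big(\tfrac12\sqrt{\zeta J(s,b)}\big)-1$. Standard training is the case $b=0$.*
3. *For every $s>0$ there is $b_{\rm opt}>2s$ such that, for all $b>0$, $J(s,b)-J(s,0)$ has the sign of $b_{\rm opt}-b$.*

So adversarial training can indeed either increase or decrease leakage, but the loss gap puts the change in the wrong place. For example, take $n\le\sigma^2/\mu^2$ and $0<\epsilon\le2\mu$ in this limit. Then adversarial training strictly lowers the loss gap and strictly raises the advantage.

## 5 Every robust learner provably leaks membership

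To compare all learners we must hide $a$ from them, since otherwise they could ignore the data. We make two assumptions. Proofs are in Appendix B.

* **(A1)** The prior $\nu$ is fixed and symmetric, and is at least a positive multiple of Lebesgue measure on $[-1,1]$.
* **(A2)** The ratio $\kappa=\epsilon/\mu\in(0,1)$ is fixed and $d\to\infty$. For some fixed $c>0$, we have $d^{-1/2+c}\le\mu/\sigma\le d^{-c}$ and $n\le d^{1/c}$.

Under (A2), each feature is weak but the classes are well separated.

Let $M(\lambda)=\int e^{\lambda t}\,\nu(dt)$. On $[0,\infty)$, the function $M'/M$ is continuous and strictly increasing from $0$ towards $1$. Let $\lambda(\cdot)$ be its inverse, and define
$$k^*=\frac{\lambda(\kappa)^2\,\sigma^2}{2\mu^2\log(d\mu^2/\sigma^2)}.$$

**Theorem 1.** *Assume (A1) and (A2).*

1. *Every sequence of learners satisfies*
$$2\operatorname{err}_\epsilon(A)+\frac n{k^*}\operatorname{Adv}(A)\ \ge\ 1-o(1).$$
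2. *If $n\operatorname{Adv}(A)=O(k^*)$, and in particular if $n=O(k^*)$, the same bound holds with $\operatorname{TPR}_\beta(A)$ in place of $\operatorname{Adv}(A)$. Here $\beta=d^{-C}$ for any fixed $C>0$.*
3. *If $\limsup n/k^*<1$, every sequence of learners has $\operatorname{err}_\epsilon(A)\ge\frac12-o(1)$.*
4. *If $\liminf n/k^*>1$ and $\alpha\in(0,\frac12)$ is fixed, then*
$$\inf\{\operatorname{Adv}(A):\operatorname{err}_\epsilon(A)\le\alpha\}=(1-2\alpha+o(1))\,\frac{k^*}{n}.$$

Thus $k^*$ is both the number of examples that a robust learner needs and the number that it must expose. The optimal learner is simple. With probability about $1-2\alpha$, it runs the adversarial training rule (3), with an enlarged radius, on about $k^*$ examples. Otherwise it outputs a constant classifier. No use of noise or of nonlinear classifiers improves on this, even by a constant factor.

Accuracy alone costs far less.

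**Proposition 3.** *Assume (A1) and (A2), and fix $\alpha\in(0,\frac12)$. There is $C=C(\alpha,\nu)$ such that the following holds with $k_0=\lceil C\sigma^4/(d\mu^4)\rceil$. For large $d$ and $n\ge k_0$, standard training on $k_0$ of the examples has $\operatorname{err}_0\le\alpha$ and $\operatorname{Adv}\le k_0/n$. Moreover, $k_0/k^*\le d^{-2c+o(1)}$.*

For instance, take $\sigma=\mu d^{1/4}$, the scaling of Schmidt et al. (2018). Then $k_0=O(1)$ and $k^*=\lambda(\kappa)^2\sqrt d/\log d$. Let $n=\lceil1.01k^*\rceil$ and let $d$ be large. Standard error $1\%$ is possible with advantage $O(\log d/\sqrt d)$. Robust error $1\%$ is possible too, but any learner that achieves it lets an attacker identify $97\%$ of the training set on average, at false positive rate $d^{-100}$.

The theorem covers priors arbitrarily close to Hayes's model with unknown signs. Take $\nu=(1-\omega)\operatorname{Unif}\{\pm1\}+\omega\operatorname{Unif}[-1,1]$ with $\omega>0$ fixed. As $\omega\to0$, the constant in $k^*$ satisfies
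$$\lambda(\kappa)\to\frac12\log\frac{\mu+\epsilon}{\mu-\epsilon}.$$
Some condition like (A1) is necessary. If $\omega=0$ and $n=\lceil4\sigma^2\mu^{-2}\log d\rceil$, then $\theta^{\rm std}=\gamma a$ except with probability at most $1/d$. This learner has vanishing robust error and advantage at most $2/d=o(k^*/n)$.

## 6 Conclusion

Our results have limits. They concern Gaussian data and $\ell_\infty$ perturbations. Theorem 1 is asymptotic, and its error terms decay slowly. The attacker knows the data distribution, and we do not claim that the attack on a general learner is efficient.

Within this setting, the conflict between robustness and membership privacy does not come from adversarial training. It affects every learner, and adversarial training on a subsample of the right size is an asymptotically optimal way to manage it.

## A Deferred proofs: Adversarial training increases leakage up to a sharp threshold

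Let $Z_j=\sqrt n(\bar z_j-\mu)/\sigma$, a standard normal variable. By (3), $\theta^{\rm rob}_j$ records which of the three *cells*
$$(-\infty,-b-s),\qquad[-b-s,\,b-s],\qquad(b-s,\infty)$$
contains $Z_j$. Direct computation gives $J(s,b)=\operatorname{Var}\mathbb E[Z\mid\text{cell}]$.

### Proof of Proposition 1 (the loss gap)

We have
$$r^{\rm rob}=\mathbb E\langle\theta^{\rm rob},\bar z-\mu a\rangle=\frac{d\gamma\sigma}{\sqrt n}\big(\phi(b-s)+\phi(b+s)\big)=\frac{2d\gamma\sigma\phi(s)}{\sqrt n}\,e^{-b^2/2}\cosh(sb),$$
and $b=0$ gives $r^{\rm std}$.

Let $G(b)=\log\cosh(sb)-b^2/2$. Its derivative $G'(b)=s\tanh(sb)-b$ is strictly concave on $[0,\infty)$, vanishes at $0$, and has slope $s^2-1$ there. If $s\le1$, then $G<0$ on $(0,\infty)$. If $s>1$, then $G$ first increases and then decreases. Since $G(2s)<0$, it has exactly one positive root, which lies below $2s$. ∎

The first condition in (1) is equivalent to $G'(b)>0$, which implies $G(b)>0$.

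### Proof of Proposition 2 (the optimal attack)

*Proof of part 1.* Reflect every example, including the fresh one, by $z\mapsto2\mu a-z$. This preserves their joint law. Let $\tilde\theta$ be the standard model trained on the reflected data. Almost surely,
$$\tilde\theta_j=-\gamma\iff\bar z_j>2\mu\iff\theta_j^{\rm rob}=\gamma .$$
So an attacker holding $\theta^{\rm rob}$ can compute $\tilde\theta$, reflect the target example, and run the given attack.

*Proof of part 2.* The target's label is independent of its noise $\xi$ and of $\theta$, so it can be ignored. Under either hypothesis, the pairs $(\xi_j,\theta_j)$ are i.i.d. over $j$. The correlation of $\xi_j$ with $Z_j$ is $\rho=n^{-1/2}$ for a member and $0$ for a non-member.

Let $C_j$ be the observed cell. The likelihood ratio of coordinate $j$ is $P(Z_j\in C\mid\xi_j)/P(Z_j\in C)$, computed for a member and evaluated at $C=C_j$. Conditioning on $\xi_j$ multiplies the $k$th Hermite coefficient of a function of $Z_j$ by $\rho^k$. The ratio is therefore
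$$1+X_j,\qquad X_j=\rho\,\xi_j\,\mathbb E[Z\mid Z\in C_j]+R_j,$$
where $\mathbb ER_j=0$ and $\mathbb ER_j^2=O(\rho^4)$ under the non-member law.

Work under that law. Since $d\rho^4\to0$, both $\sum R_j$ and $\sum R_j^2$ tend to $0$ in probability. Hence $\sum X_j\Rightarrow\mathcal N(0,\zeta J)$, while $\sum X_j^2\to\zeta J$ and $\max|X_j|\to0$ in probability. By Taylor expansion, the full ratio $\mathcal L=\prod(1+X_j)$ satisfies $\log \mathcal L\Rightarrow\mathcal N(-\zeta J/2,\zeta J)$. Thus
$$\operatorname{Adv}=\mathbb E(1-\mathcal L)_+\to2\Phi(\sqrt{\zeta J}/2)-1 .$$

*Proof of part 3.* Let $h=\phi/\bar\Phi$ and $q(x)=h(x)-x=\mathbb E[Z-x\mid Z>x]$. Then $h'=hq$ and $q'(x)=-\operatorname{Var}(Z\mid Z>x)<0$.

A single cut at $x$ gives $\operatorname{Var}\mathbb E[Z\mid\mathbf 1\{Z>x\}]=h(x)h(-x)$. This is even in $x$, and its logarithmic derivative $q(x)-q(-x)$ is negative for $x>0$. If $0<b\le2s$, then $|b-s|\le s$, so the cut at $b-s$ alone gives at least $J(s,0)$. Adding the second cut strictly increases the variance. Hence $J(s,b)>J(s,0)$ on $(0,2s]$.

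Since $J(s,b)\to0$ as $b\to\infty$, it suffices to show that $\partial_bJ$ crosses zero strictly downwards at each of its zeros in $[2s,\infty)$.

Let $U=s+Z$ and $m=m(b)=\mathbb E[U\mid|U|\le b]$, so that $0\le m\le s$. Write $J$ as $1$ minus the expected squared distance from $U$ to the mean of its cell. The cell means minimize this distance, so only the boundary terms contribute to the derivative:
$$\partial_bJ=\phi(b-s)\,F,\qquad F=F_1+e^{-2sb}F_2,$$
$$F_1=q(b-s)^2-(b-m)^2,\qquad F_2=q(b+s)^2-(b+m)^2\le F_1 .$$
The mean of a truncated unit-variance normal increases in each endpoint, and the two partial derivatives sum to $1$ minus its variance. So $|m'|\le1$, and $b\pm m$ are nonnegative and nondecreasing. Writing $q,q'$ for the values at $b-s$, we get $F_1'\le2qq'$ and $F_2'\le0$.

Suppose that $F(b)=0$ with $b\ge2s$. Then $F_1\ge0$ and
$$F'(b)\le2qq'+2sF_1. \tag{4}$$
Put $v=b-m$. Then $s\le b/2\le v\le q\le q(0)<0.8$. Since $s<1$, the function $\cosh(st)\phi(t)$ decreases on $t\ge0$. Using $\sinh(st)\le st\cosh(st)$,
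$$m=\frac{\int_0^bt\sinh(st)\phi(t)\,dt}{\int_0^b\cosh(st)\phi(t)\,dt}\le\frac{sb^2}3 .$$
So $v\ge b-b^3/6$, which exceeds $0.8$ on $[1,1.6]$. Therefore $b<1$, which gives $m\le s/3$ and $v\ge5s/3$. It follows that
$$sF_1\le\tfrac35\,v(q^2-v^2)\le\tfrac{2}{5\sqrt3}\,q^3<\tfrac13q^3 .$$
For $x\ge0$, the law of $Z-x$ given $Z>x$ has a decreasing density, so it is a mixture of uniform laws on intervals $[0,t]$. Its second moment is thus at least $\frac43q(x)^2$, which gives $q'\le-q^2/3$. Now (4) yields $F'(b)<0$. ∎

## B Deferred proofs: Every robust learner provably leaks membership

Rescale so that $\sigma=1$. Put $\lambda=\lambda(\kappa)$ and $t_*=\sqrt{2\log(d\mu^2)}$. Then
$$\mu\, t_*\sqrt{k^*}=\lambda,\qquad \mu^2k^*=\Theta(1/\log d),\qquad k^*\to\infty. \tag{5}$$
Let $\operatorname{soft}_t(x)=\operatorname{sign}(x)(|x|-t)_+$, applied coordinatewise.

The lower bound has three steps. Lemma 1 extracts a well-spread linear direction from any robust classifier. Lemma 2 shows that a reweighting of this direction correlates with the training noise. Lemma 3 limits how much correlation a small set of examples can supply.

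### B.1 From a classifier to a direction

**Lemma 1.** *For each $\delta\in(0,\kappa)$ there is $n_0=n_0(\delta)$ with the following property. For any learner $A$, a randomized procedure that sees only $f$ and $n_0$ fresh examples outputs $w\in\mathbb R^d$ with*
$$\|w\|_1\le1,\qquad\|w\|_2\le3\mu/\delta,\qquad P\big(\langle w,a\rangle\ge\kappa-\delta\big)\ge1-2\operatorname{err}_\epsilon(A)-\delta .$$

*Proof.* Set $\eta=\delta/3$, $L=\lceil24/\delta^2\rceil$, $L'=\lceil12L/(\delta^3\eta^2)\rceil$ and $n_0=L(1+L')$. The procedure runs $L$ rounds, each with $1+L'$ fresh examples.

*One round.* Take one fresh $z$ and add an independent Brownian bridge to $tz$. This gives $Y_t=t\mu a+B_t$ for $t\in[0,1]$, where $B$ is a Brownian motion independent of $a$, $f$ and the earlier rounds. Let $\mathcal F_t$ be generated by $f$, the earlier rounds, and $Y$ up to time $t$. Define
$$m_t=\mathbb E[\mu a\mid\mathcal F_t],\qquad p_t=\operatorname{soft}_\epsilon(m_t),\qquad T=\inf\{t\in[0,1]:\|p_t\|_2\ge\eta\},$$
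with $\inf\emptyset=\infty$. By Bayes' formula, $m_t$ is continuous in $t$.

If $T\le1$, the round *proposes* $w=p_T/\|p_T\|_1$. Let $U$ be the average of $z$ over the other $L'$ examples. The proposal is *accepted* if $\langle w,U\rangle/\mu\ge\kappa-\delta/2$. The procedure outputs the first accepted proposal, or $0$ if there is none.

*Properties of a proposal.* Since $\|p_T\|_2^2\le\mu\|p_T\|_1$, we have $\|w\|_2\le\mu/\eta$.

On the support of $w$, the entries of $m_T$ have the signs of $w$ and exceed $\epsilon$ in size. By optional stopping, $\mathbb E[\langle w,a\rangle\mid\mathcal F_{T\wedge1}]\ge\kappa$ on $\{T\le1\}$. As $\langle w,a\rangle\le1$, the event $\langle w,a\rangle\ge\kappa-\delta/2$ has conditional probability at least $\delta/2$.

Given $a$ and $\mathcal F_1$, the error $\langle w,U\rangle/\mu-\langle w,a\rangle$ is a centered Gaussian with variance at most $1/(\eta^2L')$. So a proposal is accepted with probability at least $\delta/4$, given $\mathcal F_{T\wedge1}$. Also, by Chebyshev's inequality,
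$$P\big(\text{some accepted proposal has }\langle w,a\rangle<\kappa-\delta\big)\le\frac{4L}{\delta^2\eta^2L'}\le\frac\delta3. \tag{6}$$

*Choosing a round.* Let $N_\ell$ be the event that nothing is accepted before round $\ell$, and let $T_\ell$ be that round's stopping time. The first acceptance occurs in round $\ell$ with probability at least $\frac\delta4P(N_\ell,\,T_\ell\le1)$. These events are disjoint, so some $\ell$ satisfies
$$P(N_\ell,\ T_\ell\le1)\le\frac4{\delta L}\le\frac\delta6. \tag{7}$$
Fix this round and drop its index. Note that $N\in\mathcal F_0$.

*An adversarial perturbation.* The innovations theorem (Liptser and Shiryaev, 2001, Ch. 7) states that $W_t=Y_t-\int_0^tm_u\,du$ is an $(\mathcal F_t)$-Brownian motion. Define
$$X=W_1+\int_0^1p_t\,dt,\qquad X'=W_1+\int_0^{T\wedge1}p_t\,dt .$$
Then $Y_1-X=\int_0^1(m_t-p_t)\,dt$ has $\ell_\infty$ norm at most $\epsilon$. Also, $X=X'$ on $\{T=\infty\}$.

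The drift in $X'$ has Euclidean norm at most $\eta$. By Girsanov's theorem, there is a law $\tilde P$ that agrees with $P$ on $\mathcal F_0$, satisfies $\operatorname{KL}(P\|\tilde P)\le\eta^2/2$, and makes $X'$ standard Gaussian and independent of $\mathcal F_0$. By Pinsker's inequality, $P$ and $\tilde P$ are within $\eta/2$ in total variation.

Let $g(x)=\frac12\mathbf 1\{f(x)=-1\}+\frac12\mathbf 1\{f(-x)=1\}$. Given $(a,f)$, the points $Y_1$ and $-Y_1$ are distributed as test inputs from the two classes. Hence $\operatorname{err}_\epsilon(A)\ge\mathbb E\,g(X)$. Since $g(x)+g(-x)=1$, symmetry gives $\tilde{\mathbb E}[\mathbf 1_N\,g(X')]=P(N)/2$. Using (7),
$$\operatorname{err}_\epsilon(A)\ge\mathbb E[\mathbf 1_N\,g(X')]-\frac\delta6\ge\frac{P(N)}2-\frac\eta2-\frac\delta6 .$$
So some proposal is accepted with probability at least $1-P(N)\ge1-2\operatorname{err}_\epsilon(A)-2\delta/3$. Subtracting (6) completes the proof. ∎

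### B.2 Fingerprinting with the exact constant

**Lemma 2.** *Fix $0<\kappa_0<\kappa_1<1$ and $C_0>0$. Let $w$ be a randomized function of finitely many examples $z_i=\mu a+\xi_i$, with $\|w\|_1\le1$ and $\|w\|_2\le C_0\mu$. Put $S=\sum_i\xi_i$. There are functions $u\in\mathbb R^d$ and $\chi\in[0,1]$ of $(w,a)$ such that $\chi=1$ whenever $\langle w,a\rangle\ge\kappa_1$, and*
$$\|u\|_1\le\chi+C_1\mu^2,\qquad\|u\|_2\le C_1\mu,\qquad\mu\,\mathbb E\langle u,S\rangle\ge\lambda(\kappa_0)\,\mathbb E\chi-C_1\mu^2 .$$
*The constant $C_1$ depends only on $\nu,\kappa_0,\kappa_1,C_0$.*

*Proof.* Write $\lambda_0=\lambda(\kappa_0)$, so that $\int(t-\kappa_0)e^{\lambda_0t}\nu(dt)=0$.

*Integration by parts.* For $t\in[-1,1]$, let
$$h_0(t)=e^{-\lambda_0t}\int_{(t,1]}(x-\kappa_0)e^{\lambda_0x}\nu(dx)=e^{-\lambda_0t}\int_{[-1,t]}(\kappa_0-x)e^{\lambda_0x}\nu(dx).$$
This function is bounded. It is nonnegative, by the first expression for $t\ge\kappa_0$ and by the second for $t<\kappa_0$. By (A1), $h_0(t)\,dt=H(t)\,\nu(dt)$ for some bounded Borel function $H\ge0$. For $g\in C^1$, applying Fubini's theorem to $\int (e^{-\lambda_0t}g)'\,e^{\lambda_0t}h_0\,dt$ gives
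$$\int H\,(g'-\lambda_0g)\,d\nu=\int(t-\kappa_0)\,g(t)\,\nu(dt). \tag{8}$$

*The weights.* Set
$$v_j=w_jH(\operatorname{sign}(w_j)\,a_j),\qquad V=\|v\|_1,\qquad Q=\langle w,a\rangle .$$
Let $\bar\kappa=(\kappa_0+\kappa_1)/2$ and $\varrho=(\bar\kappa-\kappa_0)/\lambda_0$. Let $\chi_0$ equal $0$ below $\bar\kappa$, equal $1$ above $\kappa_1$, and be linear in between. Define
$$\chi=\chi_0(Q),\qquad\psi=\frac{\chi_0(Q)}{V+\varrho},\qquad\psi_j=\frac{\chi_0(Q-w_ja_j)}{V-|v_j|+\varrho},\qquad u_j=\psi_jv_j .$$
Each $\psi_j$ is a function of $w$ and of the other coordinates $a_{-j}$ only. We have $0\le\psi_j\le1/\varrho$ and $|\psi_j-\psi|=O(|w_j|)$, so
$$\sum_j|w_j|\,|\psi_j-\psi|=O(\mu^2). \tag{9}$$
Since $|v_j|=O(|w_j|)$ and $\psi V\le\chi$, both norm bounds follow.

*The correlation.* Fix $j$ and $a_{-j}$. Let $g_\pm(t)=\mathbb E[(\pm w_j)_+\,\psi_j\mid a_j=t,\,a_{-j}]$. The integrand is bounded, and $t$ enters only through the Gaussian density of the examples. So $g_\pm$ is smooth, with
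$$g_\pm'(t)=\mu\,\mathbb E[(\pm w_j)_+\,\psi_jS_j\mid a_j=t,\,a_{-j}].$$
Apply (8) to $g_+(t)$ and to $g_-(-t)$, use the symmetry of $\nu$ in the second identity, and add. Averaging over $a_{-j}$ gives
$$\mu\,\mathbb E[u_jS_j]=\mathbb E\big[\psi_j\,(w_ja_j-\kappa_0|w_j|+\lambda_0|v_j|)\big].$$
Summing over $j$ and using (9),
$$\mu\,\mathbb E\langle u,S\rangle\ge\mathbb E\big[\psi\,(Q-\kappa_0\|w\|_1+\lambda_0V)\big]-O(\mu^2).$$
Where $\psi>0$, we have $Q-\kappa_0\|w\|_1\ge\bar\kappa-\kappa_0=\lambda_0\varrho$. The last expectation is therefore at least $\lambda_0\,\mathbb E[\psi(V+\varrho)]=\lambda_0\,\mathbb E\chi$. ∎

### B.3 The correlation carried by a subset

**Lemma 3.** *There is a random variable $D\ge0$ with $\mathbb ED^2\le2$ such that, for all $I\subseteq[n]$ and $u\in\mathbb R^d$ simultaneously,*
$$\sum_{i\in I}\langle u,\xi_i\rangle\le\sqrt{|I|}\,\Big(t_*\|u\|_1+\|u\|_2\big(\mu^{-1}+\sqrt{2|I|\log(2n)}+D\big)\Big).$$

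*Proof.* For nonempty $I$, the vector $G_I=|I|^{-1/2}\sum_{i\in I}\xi_i$ is standard Gaussian. Let $R_I=\|\operatorname{soft}_{t_*}(G_I)\|_2$. Then $\langle u,G_I\rangle\le t_*\|u\|_1+\|u\|_2R_I$, and
$$\mathbb ER_I^2=2d\int_0^\infty x^2\phi(t_*+x)\,dx\le d\,e^{-t_*^2/2}=\mu^{-2}.$$
Let $D=\max_I\big(R_I-\mu^{-1}-\sqrt{2|I|\log(2n)}\big)_+$. Each $R_I$ is a $1$-Lipschitz function of $G_I$. Gaussian concentration and a union bound give, for $x\ge0$,
$$P(D>x)\le\sum_{k\ge1}n^k(2n)^{-k}e^{-x^2/2}=e^{-x^2/2}.$$
Hence $\mathbb ED^2\le2$. ∎

### B.4 Proof of Theorem 1 (the trade-off over all learners)

Fix $\delta\in(0,\kappa/2)$. All $O(\cdot)$ and $o(\cdot)$ terms are for fixed $\delta$, and we send $\delta\to0$ last.

Take $w$ from Lemma 1. It is a randomized function of $n+n_0$ examples, where we count the labels as independent randomness. Apply Lemma 2 with $\kappa_0=\kappa-2\delta$ and $\kappa_1=\kappa-\delta$. Set $r=\lambda(\kappa_0)/\lambda$ and $p=\mathbb E\chi$. Then
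$$p\ge1-2\operatorname{err}_\epsilon(A)-\delta,\qquad r\to1\ \text{ as }\delta\to0. \tag{10}$$

Let $I\subseteq[n]$ be any random set whose size $K$ satisfies $\mathbb EK\le k^*$. We split $\mu\,\mathbb E\langle u,S\rangle$ among the fresh examples, $I$, and $[n]\setminus I$.

Since $\|u\|_1=O(1)$, the fresh examples contribute $O(\mu\sqrt{\log d})=o(1)$. By Lemma 3, the Cauchy–Schwarz inequality and (5), the examples in $I$ contribute at most
$$\lambda\,\mathbb E\big[\chi\sqrt{K/k^*}\big]+O\big(\mu^2+\mu\sqrt{k^*}+\mu^2k^*\sqrt{\log(2n)}\big).$$
The error term is $O(1/\sqrt{\log d})$. Lemma 2 therefore gives
$$rp\le\mathbb E\big[\chi\sqrt{K/k^*}\big]+\frac\mu\lambda\,\mathbb E\sum_{i\in[n]\setminus I}\langle u,\xi_i\rangle+o(1). \tag{11}$$

*Proof of part 2.* The attacker draws the $n_0$ fresh examples from $P_a$ and computes $w$ and $u$. It flags $(x,y)$ if
$$\langle u,\,yx-\mu a\rangle>\tau,\qquad\text{where }\tau=C_1\mu\sqrt{2C\log d}.$$
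For a non-member, this score is a centered Gaussian given $u$, with variance at most $C_1^2\mu^2$. So $\mathrm{FPR}\le d^{-C}$.

Let $I$ be the set of flagged training examples, so that $\mathrm{TPR}=\mathbb EK/n$. If $\mathbb EK>k^*$ there is nothing to prove, so assume $\mathbb EK\le k^*$.

The function $\Gamma(x)=x\,\mathbf 1\{|x|\le\tau\}$ is odd, so $\mathbb E\,\Gamma(\langle u,\xi_0\rangle)=0$. It takes values in $[-\tau,\tau]$, and the attacker can compute it from its view. Since $x\,\mathbf 1\{x\le\tau\}\le\Gamma(x)$,
$$\mathbb E\sum_{i\in[n]\setminus I}\langle u,\xi_i\rangle\le\sum_{i=1}^n\mathbb E\,\Gamma(\langle u,\xi_i\rangle)\le2\tau\, n\operatorname{Adv}(A)=O(\tau k^*).$$
By (5), $\mu\tau k^*=O(1/\sqrt{\log d})$. So (11) becomes $rp\le\mathbb E[\chi\sqrt{K/k^*}]+o(1)$.

Pointwise, $K/k^*\ge2r\chi\sqrt{K/k^*}-r^2\chi^2$, and $\chi^2\le\chi$. Taking expectations,
$$\frac n{k^*}\,\mathrm{TPR}=\frac{\mathbb EK}{k^*}\ge r^2p-o(1).$$
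The claim follows from (10).

*Proof of part 1.* We need only consider those $d$ for which $n\operatorname{Adv}(A)\le k^*$. Apply part 2 with $C>1/c$. Then $\operatorname{Adv}(A)\ge\operatorname{TPR}_\beta(A)-\beta$ and $n\beta/k^*\to0$.

*Proof of part 3.* Taking $I=[n]$ in (11) gives $rp\le p\sqrt{n/k^*}+o(1)$. For small $\delta$ we have $r>\limsup\sqrt{n/k^*}$, which forces $p\to0$. Now use (10).

*Proof of part 4.* The lower bound follows from part 1. For the upper bound, fix a small $\delta>0$ and set
$$k=\lceil(1+\delta)^4k^*\rceil,\qquad b=\frac{t_*}{1+\delta},\qquad\lambda'=(1+\delta)\lambda .$$
For large $d$ we have $k\le n$. Let $\theta$ be the adversarially trained model (3) on $k$ of the examples, with $\gamma=1$ and training radius $b/\sqrt k$.

By (5), $\mu\sqrt k\to0$ and $b\mu\sqrt k\to\lambda'$. Since $\bar\Phi(x)\sim\phi(x)/x$, we have, uniformly over $a_j\in[-1,1]$,
$$P(\theta_j=\pm1\mid a_j)=\bar\Phi(b\mp\mu\sqrt k\,a_j)=(1+o(1))\,\bar\Phi(b)\,e^{\pm\lambda'a_j}.$$
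Let $d'=2d\,\bar\Phi(b)$. Then $\mu^2d'=(d\mu^2)^{1-(1+\delta)^{-2}-o(1)}\to\infty$.

The pairs $(\theta_j,a_j)$ are i.i.d., and both $\|\theta\|_1$ and $\langle\theta,a\rangle$ have variance $O(d')$. By Chebyshev's inequality and the symmetry of $\nu$,
$$\frac{\|\theta\|_1}{d'}=\frac{\|\theta\|_2^2}{d'}\to M(\lambda'),\qquad\frac{\langle\theta,a\rangle}{d'}\to M'(\lambda')$$
in probability. Given $a$ and $\theta\ne0$, the robust error of $\operatorname{sign}\langle\theta,\cdot\rangle$ is
$$\bar\Phi\left(\frac{\mu\,(\langle\theta,a\rangle-\kappa\|\theta\|_1)}{\|\theta\|_2}\right).$$
Since $\lambda'>\lambda$, we have $M'(\lambda')>\kappa M(\lambda')$. The argument of $\bar\Phi$ is thus positive and of order $\mu\sqrt{d'}\to\infty$ with probability tending to one. So the robust error tends to $0$.

Run this learner with probability $1-2\alpha+\delta$, where $\delta<2\alpha$. Otherwise output a constant classifier, whose robust error is $\frac12$. The total robust error is $\alpha-\delta/2+o(1)$, which is at most $\alpha$ for large $d$. By (2), the advantage is at most $(1-2\alpha+\delta)\,k/n$. Letting $\delta\to0$ completes the proof. ∎

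### B.5 Proof of Proposition 3 (accuracy without robustness)

The bound on the advantage is (2). By (A2), $\mu^2k_0\le\mu^2+C/(d\mu^2)=O(d^{-2c})$. Together with (5), this gives $k_0/k^*\le d^{-2c+o(1)}$.

Let $\theta\in\{\pm1\}^d$ be the standard model on $k_0$ examples. Given $(\theta,a)$, its error is $\bar\Phi(R)$, where $R=\mu\langle\theta,a\rangle/\sqrt d$. The variance of $R$ is at most $\mu^2\to0$. Since $\mu\sqrt{k_0}\to0$,
$$\mathbb ER=\mu\sqrt d\;\mathbb E\big[a_1\big(2\Phi(\mu\sqrt{k_0}\,a_1)-1\big)\big]\ge(2\phi(0)-o(1))\,\sqrt C\;\mathbb Ea_1^2 .$$
Choosing $C$ so that $\bar\Phi\big(2\phi(0)\sqrt C\,\mathbb Ea_1^2\big)<\alpha$ gives $\operatorname{err}_0\le\alpha$ for large $d$. ∎
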